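\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}

\title{K-NN active learning without a smoothness assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known rates for active nearest neighbor learning assume that the regression function is smooth. We show that this assumption can be replaced by its passive conclusion. Suppose that the margin noise condition holds with exponent $\beta$, and that the ordinary $k$-NN rule with $k\approx w^{2\alpha/(2\alpha+d)}$ has excess risk $O(w^{-\alpha(\beta+1)/(2\alpha+d)})$ on $w$ labeled points of $\R^d$. Nothing else is asked of the regression function. For a class of marginals that includes Gaussian mixtures, an active learner then recovers the entire $k$-NN classifier of the pool from $w^{1-\gamma/(2\alpha+d)+o(1)}$ labels, where $\gamma=\min(\alpha\beta,2\alpha,1)$. With $n$ labels and no knowledge of the parameters, it attains the rate $n^{-\alpha(\beta+1)/(2\alpha+d-\gamma)+o(1)}$ when $\alpha\beta\le d$. For $\alpha\beta\le1$ and $\beta\le2$, this is the minimax rate previously obtained under smoothness. The exponent is optimal for $d\ge2$ whenever $\alpha\beta\le1$ or $\alpha\ge1/2$. A polynomial saving persists for all doubling marginals, whereas arbitrary marginals allow none. The main step is a converse theorem: a fast passive learning curve forces the region where the two classes mix to be small.
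\end{abstract}

\section{Introduction}

An active learner receives a pool of unlabeled points and pays only for the labels that it requests. In the nonparametric setting, its benefit is usually established by fixing a smoothness class, designing an algorithm for that class, and comparing the worst-case active and passive rates \citep{CN08,M12,LCK17}. \citet{NS20} sought to do this under weak assumptions. They used the measure-dependent smoothness of \citet{CD14}, together with a margin condition and a doubling condition, with the aim of reaching distributions such as Gaussians.

Behind this program lies a simpler question. \emph{If the passive $k$-nearest neighbors ($k$-NN) rule learns a distribution at a certain rate, for whatever reason, can an active learner do polynomially better, and by how much?}

The existing arguments do not answer it, because they use smoothness twice. Smoothness justifies discarding a region after a coarse look at it. It also shows that the neighbors of the uncertain points have small total mass. Without it, a small set of uncertain points might be so scattered that their neighbors fill the pool.

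We prove that the passive learning curve itself rules this out, under a mild condition on the marginal, and we determine the resulting gain. The algorithm has no bias of its own: it computes the passive $k$-NN classifier exactly, while reading few of the labels.

Section~\ref{sec:prelim} gives the definitions and Section~\ref{sec:rates} places the results among earlier work. Section~\ref{sec:algo} describes the algorithm, Section~\ref{sec:theory} states the theorems and sketches the main proof, and Section~\ref{sec:concl} concludes. Complete proofs are in the Appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Active learning setting}

Let $\X\subset\R^d$ be closed, and let $B(x,r)$ and $\bar B(x,r)$ be the open and closed Euclidean balls. The pair $(X,Y)$ has distribution $P$ on $\X\times\{0,1\}$, with marginal $\mu$ and regression function $\eta(x)=P(Y=1\mid X=x)$. Put $g=\eta-\frac12$. The Bayes classifier is $f^*=\one_{g\ge0}$, and the excess risk of a classifier $f$ is
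\[
\Ex(f)=P(f(X)\ne Y)-P(f^*(X)\ne Y)=2\int_{\{f\ne f^*\}}|g|\,d\mu .
\]
The learner sees the instances $X_1,\dots,X_w$ of an i.i.d.\ sample and requests labels one at a time. A bound $n$ on the number of requests is called the budget.

\subsection{$k$-Nearest Neighbors ($k$-NN) classifier}

Every sample point carries an independent uniform mark in $[0,1]$, and ties in distance are resolved in favor of the smaller mark. In a sample of size $m$, let $\mathcal N(x)$ be the set of indices of the $k$ nearest neighbors of $x$, and let $\widehat\eta_k(x)$ be the mean of their labels. The passive classifier is $\widehat f_{m,k}=\one_{\widehat\eta_k\ge1/2}$.

\subsection{Density, noise and learning curve assumptions}

For a cube $S$, let $3S$ be the concentric cube with three times the side.

\begin{definition}[Local strong density]
The marginal has a density $\phi$. Moreover, there are a constant $\kappa$ and a countable family of cubes $S$ covering $\mu$-almost all of $\R^d$, such that no point lies in more than $\kappa$ of the cubes $3S$, and
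\begin{equation}\label{H1}
\sup_{3S}\phi\le\kappa\inf_{3S}\phi\ \text{ for every }S,\qquad
\sum_S\mu(S)^a\le C_a<\infty\ \text{ for every }a>1-\tfrac1d. \tag{H1}
\end{equation}
\end{definition}

A density that lies between two positive constants on a bounded Lipschitz domain satisfies \eqref{H1}: take a sufficiently fine Whitney decomposition, which has $O(2^{j(d-1)})$ cubes of side $2^{-j}$. So does every finite mixture of nondegenerate Gaussians. In that case $|\nabla\log\phi(x)|=O(1+|x|)$, and it suffices to split the unit lattice cube at $z$ into cubes of side $1/\lceil1+|z|\rceil$.

\begin{definition}[Margin noise]
For some $\beta>0$ and $C_\beta\ge1$,
\begin{equation}\label{H2}
\mu(|g|\le t)\le C_\beta t^\beta\quad\text{for all }t>0. \tag{H2}
\end{equation}
\end{definition}

\begin{definition}[$(\alpha,L)$-smoothness]
For all $x,z$ in the support of $\mu$,
\begin{equation}\label{H3}
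|\eta(x)-\eta(z)|\le L\,\mu(B(x,|x-z|))^{\alpha/d}. \tag{H3}
\end{equation}
\end{definition}

\begin{definition}[Doubling-probability]
For all $x\in\X$ and $r>0$,
\begin{equation}\label{H4}
\mu(B(x,2r))\le C_{db}\,\mu(B(x,r)). \tag{H4}
\end{equation}
\end{definition}

The hypotheses of \citet{NS20} are \eqref{H2}, \eqref{H3} and \eqref{H4}. Note that \eqref{H4} forces $\X$ to be bounded, and so excludes Gaussians. Indeed, as $|x|\to\infty$ the mass of $B(x,|x|/2)$ tends to $0$ and that of $B(x,2|x|)$ tends to $1$. We never assume \eqref{H3}. Its place is taken by the following condition.

\begin{definition}[Learning curve]
Let $\alpha,\theta>0$ and $k_m=\lceil m^{2\alpha/(2\alpha+d)}\rceil$. For all $m\ge1$,
\begin{equation}\label{H5}
\E\,\Ex(\widehat f_{m,k_m})\le C_{lc}\,m^{-\theta}. \tag{H5}
\end{equation}
\end{definition}

Here $\alpha$ is not a degree of smoothness. It only parametrizes the growth exponent of $k_m$, which can be any number in $(0,1)$. Throughout the paper,
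\[
\theta^*=\frac{\alpha(\beta+1)}{2\alpha+d},\qquad \gamma=\min(\alpha\beta,\,2\alpha,\,1).
\]
Assumptions \eqref{H2} and \eqref{H3} imply \eqref{H5} with $\theta=\theta^*$ \citep{CD14}. The converse is far from true. For instance, a smooth $g$ can be multiplied by an arbitrary measurable function with values in $[\frac12,1]$ and \eqref{H5} still holds (see Lemma~\ref{lem:curve}). Thus $\eta$ may be nowhere continuous. The condition also allows small islands of one class deep inside the other.

\section{Convergence rates in nonparametric active learning}\label{sec:rates}

\subsection{Previous work}

For an $\alpha$-H\"older regression function, under \eqref{H2} and the strong density assumption, and with $\alpha\beta\le d$, the passive minimax rate is $n^{-\theta^*}$ \citep{AT07}. For $\alpha\le1$, the active minimax rate is
\begin{equation}\label{eq:old}
n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}}
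\end{equation}
up to logarithms \citep{M12,LCK17}. Such a function can cross $\frac12$ in the interior of the support only if $\alpha\beta\le1$ \citep{AT07}. \citet{CN08} assume instead that the decision boundary is smooth. \citet{KYZ22} show that the gain disappears if the set $\{g=0\}$ is exempted from \eqref{H2}, so a condition such as \eqref{H2} has to be kept.

The idea of improving a given passive learner is due to \citet{H12}, who studied it for VC classes under the name of activized learning. Defining a class by the performance of a procedure is the maxiset point of view in function estimation \citep{KP02}.

\subsection{Link with $k$-NN classifiers}

\citet{H17} attains \eqref{eq:old} with a nearest neighbor method. \citet{NS20} obtain this rate under \eqref{H2}--\eqref{H4}, and \citet{NS21} give an adaptive version under \eqref{H2} and \eqref{H3}. \citet{RC23} keep the $k$-NN vote at prediction time, and their speed-up also relies on \eqref{H3}.

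Two works avoid smoothness. \citet{KSU18} compete with compressed $1$-NN rules in terms of error, and do not give rates for the excess risk. \citet{DF23} give general label bounds in terms of the size of certain boundary sets. They deduce rates by \emph{assuming} that a neighborhood of the boundary has polynomially small mass. Our main task is to \emph{prove} a statement of this kind from \eqref{H5}. We know of no earlier result that converts a passive $k$-NN rate into an active one.

\subsection{Contributions of the current work}

\begin{itemize}
\item Under \eqref{H1}, \eqref{H2} and \eqref{H5} with $\theta=\theta^*$, a fraction $w^{-\gamma/(2\alpha+d)+o(1)}$ of the labels determines the $k$-NN classifier of the pool (Theorem~\ref{thm:labels}).
\item A version without parameters attains \eqref{eq:old}, up to a factor $n^{o(1)}$, with no smoothness assumption when $\alpha\beta\le1$ and $\beta\le2$ (Theorem~\ref{thm:risk}).
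\item Each of the three terms of $\gamma$ is necessary, and so is some assumption on the marginal (Theorem~\ref{thm:lower}).
\item If \eqref{H3} is simply replaced by its passive conclusion in the setting of \citet{NS20}, a polynomial saving remains. For a convex support, every polynomial learning curve is improved (Theorem~\ref{thm:doubling}).
\end{itemize}

\section{KALV algorithm}\label{sec:algo}

\subsection{Setting}

The outcome of a lopsided vote can be found by polling a few voters. We therefore read the labels of the neighbors of $x$ in random order, and stop when the majority is clear. Similar stopping rules are used by \citet{H17} and \citet{NS20}. All votes use the same random order, so that overlapping votes share their labels. This device is taken from \citet{DF23}.

\subsection{Algorithm}

The algorithm \texttt{KALV} ($k$-NN Active Learning by Lazy Votes) has the same inputs as the passive rule: a pool of size $w$ and an integer $k$. Let $\lambda=\log^2w$.
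\begin{enumerate}
\item Give each point $X_i$ an independent uniform priority $T_i\in[0,1]$.
\item Run \texttt{LazyVote} on each of the distinct sets $\mathcal N(x)$, $x\in\X$.
\item Return the classifier that maps $x$ to the result for $\mathcal N(x)$.
\end{enumerate}
For fixed $d$ there are polynomially many sets in step 2. The votes can also be run on demand as test points arrive, which can only reduce the number of requests.

\subsection{\texttt{LazyVote} subroutine}

Given a set of $k$ indices, read their labels in order of increasing priority. A label is requested only if it is not yet known. Let $\bar Y_j$ be the mean of the first $j$ labels read. Stop at the first $j$ such that
\[
|\bar Y_j-\tfrac12|>\sqrt{\lambda/j}\qquad\text{or}\qquad j=k,
\]
and return $\one_{\bar Y_j\ge1/2}$.

\subsection{\texttt{Select} procedure}

When only a budget $n$ is given, $w$ and $k$ are chosen by a tournament of the kind used by \citet{H12}. Take a pool of $2n^2$ points. Let $L_n=O(\log^2n)$ be the number of pairs $(w,k)$ of powers of two with $k\le w\le n^2$.
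\begin{enumerate}
\item For each pair, run \texttt{KALV} on the first $w$ points, and abandon the run if it needs more than $n/(2L_n)$ labels. The candidates are the outputs of the completed runs and the constant classifier $0$.
\item For every two candidates, consider the points of the second half of the pool on which they disagree. Request the labels of the first $n'=\lfloor n/(2L_n^2)\rfloor$ of these, or of all of them if there are fewer. If $j\ge1$ points are used, a candidate \emph{beats} the other when it is right on a fraction larger than $\frac12+(\log n)/\sqrt j$ of them.
\item Return an unbeaten candidate, or any candidate if there is none.
\end{enumerate}
This uses at most $n$ labels.

\section{Theoretical motivations}\label{sec:theory}

Let $\mathcal P(\alpha,\beta)$ be the set of distributions that satisfy \eqref{H1}, \eqref{H2} and \eqref{H5} with $\theta=\theta^*$, for fixed values of the constants. The letters $c$ and $C$ denote positive numbers that may change from line to line. They depend only on $d$, on the parameters and constants of the assumptions in force, and on $\xi$ when it appears. An event has \emph{overwhelming probability} if it fails with probability $O(w^{-a})$ for every $a>0$.

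\subsection{Main results}

\begin{theorem}[Label complexity for \texttt{KALV}]\label{thm:labels}
Let $\alpha,\beta,\xi>0$ and $P\in\mathcal P(\alpha,\beta)$. Run \texttt{KALV} on a pool of size $w$ with $k=k_w$. With overwhelming probability, its output equals $\widehat f_{w,k_w}$ at every point of $\X$, and the number of labels requested is at most
\[
C\,w^{1-\frac{\gamma}{2\alpha+d}+\xi},\qquad \gamma=\min(\alpha\beta,2\alpha,1).
\]
\end{theorem}

\begin{theorem}[Excess risk for \texttt{Select}]\label{thm:risk}
Let $\widehat f_n$ be the output of \texttt{Select}. For all $\alpha,\beta>0$ with $\alpha\beta\le d$ and all $\xi>0$,
\[
\sup_{P\in\mathcal P(\alpha,\beta)}\E\,\Ex(\widehat f_n)\le C\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\gamma}+\xi}.
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge2$, and let the constants in the assumptions be large enough. Let $\widehat f_n$ be the output of any active learner with budget $n$. The learner may know $\mu$ and use a pool of any size.
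\begin{enumerate}
\item[(a)] If $\alpha\beta\le1$ or $\alpha\ge\frac12$, then
$\displaystyle\sup_{P\in\mathcal P(\alpha,\beta)}\E\,\Ex(\widehat f_n)\ge c\,n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\gamma}}$.
\item[(b)] If \eqref{H1} is dropped from the definition of $\mathcal P(\alpha,\beta)$, then for all $\alpha,\beta>0$ the supremum is at least $c\,n^{-\theta^*}$, the passive rate.
\end{enumerate}
\end{theorem}

\begin{theorem}[Doubling marginals]\label{thm:doubling}
Assume \eqref{H2}, \eqref{H4} and \eqref{H5}. Suppose either that $\theta>\alpha/(2\alpha+d)$, as is the case for $\theta=\theta^*$, or that $\X$ is convex and $\theta>0$ is arbitrary. Then with overwhelming probability \texttt{KALV} with $k=k_w$ outputs $\widehat f_{w,k_w}$ and requests at most $Cw^{1-c}$ labels.
\end{theorem}

We add three remarks.
\begin{enumerate}
\item The terms of $\gamma$ correspond to three costs. The term $\alpha\beta$ comes from the region where $\eta$ is close to $\frac12$. The term $2\alpha$ comes from the search for islands, which takes about one label per neighborhood. The term $1$ comes from a boundary of codimension one. Smoothness improves the exponent only when one of the last two costs dominates.
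\item Passive results can now be imported. For $d\ge5$, \citet{CBS20} prove \eqref{H5} with $\alpha=2$ and $\theta=4/(d+4)$ for a class of distributions that may have unbounded support, with $\eta$ required to be differentiable only near the decision boundary. For those that satisfy \eqref{H1} and \eqref{H2} with $\beta=1$, Theorem~\ref{thm:risk} gives the active rate $n^{-4/(d+3)+\xi}$.
\item Theorem~\ref{thm:doubling} allows discrete and singular marginals. We do not claim that its exponent is optimal.
\end{enumerate}

\subsection{Proof sketch of Theorem~\ref{thm:labels}}

Let $p=k/w$. Call $\int_F|g|\,d\mu$ the \emph{weight} of a set $F$.
\begin{enumerate}
\item \textbf{From the learning curve to ball averages.} If the average of $g$ over the ball of mass $q$ around $x$ does not clearly have the sign of $g(x)$, the passive rule at the corresponding sample size errs at $x$ with constant probability. So \eqref{H5} bounds the weight of such points, for each $q$ separately (Lemma~\ref{lem:E}).

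\item \textbf{Label requests.} A vote is expensive only if it is close (Lemma~\ref{lem:algo}). In a close vote, either $|g|$ is small on half of the ball, which \eqref{H2} controls, or the ball is \emph{mixed}: both classes have substantial weight in it (Lemma~\ref{lem:dich}).

\item \textbf{Mass of the mixed region.} Split a cube into $K^d$ children, and suppose that the passive rule makes few errors at the scale of this cube. Averaging the votes over radii with a suitable kernel gives a polynomial of polylogarithmic degree. This polynomial changes sign near every mixed child whose minority weight is comparable to that of the cube. These children therefore lie along an algebraic hypersurface, and there are only about $K^{d-1}$ of them (Lemma~\ref{lem:step}). The minority weight is monotone along nested cubes, so comparability fails at only a bounded number of scales. We gain a factor of about $K$ at all the others (Theorem~\ref{thm:geom}).
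\end{enumerate}

\section{Conclusion and future work}\label{sec:concl}

For $k$-NN classification with a regular marginal, the gain of active learning comes from the margin condition and from the success of the passive rule. Smoothness is one way of ensuring that success, and for $\alpha\beta\le1$, $\beta\le2$ it adds nothing to the exponent.

Some questions remain. We do not know the optimal exponent when $\alpha<\frac12$ and $\alpha\beta>1$, nor the optimal saving under \eqref{H4}. We also do not know whether the factors $w^\xi$ can be replaced by logarithms, or whether \eqref{H1} can be extended to marginals on submanifolds.

\appendix

\section{Detailed proof of Theorem~\ref{thm:labels}}

In all the proofs we may assume that $w$ and $n$ are large, by adjusting the constants.

\subsection{Notations}

Let $s(x)=1$ if $g(x)\ge0$ and $s(x)=-1$ otherwise. Let $\nu$ be the signed measure $g\,d\mu$, with positive and negative parts $\nu^+$ and $\nu^-$, and let $|\nu|=\nu^++\nu^-$. To account for the marks, we extend these measures and $\mu$ to $\R^d\times[0,1]$ by taking the product with Lebesgue measure.

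Given $x$, order $\R^d\times[0,1]$ first by distance to $x$ and then by mark. For $q\in(0,1]$, let $B_q(x)$ be an initial segment of mass $q$. It is unique up to null sets, so a ball of mass $q$ centered at $x$ can be identified with $B_q(x)$. Put
\[
r_q(x)=\inf\{r:\mu(\bar B(x,r))\ge q\},\qquad G_q(x)=\nu(B_q(x))/q .
\]
Then $\mu(B(x,r_q(x)))\le q\le\mu(\bar B(x,r_q(x)))$. Since $|g|\le\frac12$,
\begin{equation}\label{eq:lip}
|\nu(B_q(x))-\nu(B_{q'}(x))|\le\tfrac12|q-q'|,\qquad
|G_q(x)-G_{q'}(x)|\le\frac{|q-q'|}{\max(q,q')}.
\end{equation}
Finally, set
\[
\Delta_q=q^{\alpha/d},\qquad \varepsilon_q=q^{\theta(2\alpha+d)/d},\qquad
E_q=\{x:\ s(x)G_q(x)\le\Delta_q\}.
\]
When $\theta=\theta^*$ we have $\varepsilon_q=\Delta_q^{\beta+1}$.

We use a standard description of the neighbors of a fixed point $x$ \citep{CD14}. In a sample of size $m>k$, let $U$ be the mass of the initial segment that precedes the $(k+1)$-th neighbor. Then $U$ is distributed as the $(k+1)$-th smallest of $m$ independent uniform variables. Given $U$, the number of the $k$ neighbors with label $f^*(x)$ has distribution
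\begin{equation}\label{eq:bin}
\mathrm{Bin}\big(k,\ \tfrac12+s(x)G_U(x)\big).
\end{equation}

\subsection{From the learning curve to ball averages}

The first lemma is a weighted variant of the lower bound of \citet{CD14}.

\begin{lemma}\label{lem:E}
Under \eqref{H5}, $|\nu|(E_q)\le C\varepsilon_q$ for all $q\in(0,1]$.
\end{lemma}

\begin{proof}
It suffices to consider small $q$. Let $m=\lceil q^{-(2\alpha+d)/d}\rceil$ and $k=k_m$. Then $k=\Delta_q^{-2}+O(1)$ and $k/m=q(1+O(1/k))$. The variable $U$ has mean $(k+1)/(m+1)$ and variance at most $(k+1)/(m+1)^2$. By Chebyshev's inequality, $|U-q|\le2q/\sqrt k$ with probability at least $\frac12$.

For $x\in E_q$, on this event \eqref{eq:lip} gives $s(x)G_U(x)\le4/\sqrt k$. By \eqref{eq:bin}, the probability that $\widehat f_{m,k}(x)\ne f^*(x)$ is at least
\[
\tfrac12\Pr\big(\mathrm{Bin}(k,\tfrac12+4/\sqrt k)<k/2\big),
\]
which has a positive limit by the central limit theorem. Integrating against $|\nu|$ gives $c|\nu|(E_q)\le C_{lc}m^{-\theta}\le C_{lc}\varepsilon_q$.
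\end{proof}

\subsection{Label requests of the lazy votes}

For $p\le\frac14$ and $t>0$, define the region that takes part in close votes:
\[
Z_t=\bigcup\big\{\bar B(x,r_{2p}(x)):\ x\in\X,\ |G_p(x)|\le t\big\}.
\]
We write $\mu(Z_t)$ for its outer measure.

\begin{lemma}\label{lem:algo}
Let $\lambda^2\le k\le w/4$ and $p=k/w$. For every distribution $P$, the following hold with overwhelming probability.
\begin{enumerate}
\item[(i)] $|\widehat\eta_k(x)-\frac12-G_p(x)|\le C_1\sqrt{\lambda/k}$ for all $x\in\X$, where $C_1\ge1$ depends only on $d$.
\item[(ii)] \texttt{KALV} outputs $\widehat f_{w,k}$.
\item[(iii)] It requests at most $\displaystyle C\lambda^2w\sup_{k^{-1/2}\le t\le1}\frac{\mu(Z_t)}{kt^2}$ labels.
\end{enumerate}
\end{lemma}

\begin{proof}
An initial segment has the form $(B(x,r)\times[0,1])\cup(\bar B(x,r)\times[0,z])$. These sets, together with their intersections with $\{Y=1\}$, form a class whose VC dimension depends only on $d$. By Sauer's lemma there are at most $w^C$ distinct sets $\mathcal N(x)$. Let $P_w$ be the empirical measure. By the relative deviation inequalities \citep[Theorem 5.1]{BBL05}, with overwhelming probability every set $F$ of the class satisfies
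\[
|P(F)-P_w(F)|\le C\big(\sqrt{\lambda P_w(F)/w}+\lambda/w\big).
\]
Apply this to the initial segment that ends at the $k$-th neighbor of $x$, and to its intersection with $\{Y=1\}$. Their probabilities are within $Cp\sqrt{\lambda/k}$ of $p$ and $p\,\widehat\eta_k(x)$ respectively. With \eqref{eq:lip}, this gives (i). The segment has mass less than $2p$, so the $k$ neighbors lie in $\bar B(x,r_{2p}(x))$.

Given the labeled pool, each vote samples without replacement. By the inequality of \citet{Ho63} and a union bound, with overwhelming probability
\begin{equation}\label{eq:hoef}
|\bar Y_j-\widehat\eta_k(x)|\le\sqrt{\lambda/j}\quad\text{for all sets }\mathcal N(x)\text{ and all }j\le k.
\end{equation}
A vote that stops early then returns the true majority, which proves (ii). By Chernoff's bound we may also assume that, in every set $\mathcal N(x)$ and for every $j$, the $j$-th smallest priority is at most $2(j+\lambda)/k$.

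Let $\mathcal T$ be the set of powers of two in $[k^{-1/2},1]$. Given $x$, let $t$ be the smallest element of $\mathcal T$ with $|G_p(x)|\le t$. The vote at $x$ reads only points of $Z_t$. We claim that it reads only priorities at most $C\lambda/(kt^2)$.

This is trivial if $t<4C_1\sqrt{\lambda/k}$, once $C\ge16C_1^2$. Otherwise $t/2\in\mathcal T$, so $|G_p(x)|>t/2$, and $|\widehat\eta_k(x)-\frac12|>t/4$ by (i). By \eqref{eq:hoef} the vote stops after at most $\lceil64\lambda/t^2\rceil$ labels, and the claim follows.

Every requested index $i$ therefore satisfies $X_i\in Z_t$ and $T_i\le C\lambda/(kt^2)$ for some $t\in\mathcal T$. After replacing each $Z_t$ by a measurable hull, the number of such indices is binomial, with mean at most $C\lambda w\sum_{t\in\mathcal T}\mu(Z_t)/(kt^2)$. With overwhelming probability it is at most twice its mean plus $\lambda$. Since $|\mathcal T|\le\lambda$ and $\mu(Z_1)=1$, this gives (iii).
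\end{proof}

\begin{lemma}\label{lem:dich}
If $|G_p(x)|\le t$ and $F\supset\bar B(x,r_{2p}(x))$ is measurable, then
\[
\mu(F\cap\{|g|\le6t\})\ge p/2\qquad\text{or}\qquad\min(\nu^+(F),\nu^-(F))\ge tp .
\]
\end{lemma}

\begin{proof}
Let $B=B_p(x)$. If the first inequality fails, then $|\nu|(B)\ge3tp$. Hence $\min(\nu^+(B),\nu^-(B))=\frac12\big(|\nu|(B)-|\nu(B)|\big)\ge tp$.
\end{proof}

\subsection{Mass of the uncertain region}

\begin{theorem}\label{thm:geom}
Let $P\in\mathcal P(\alpha,\beta)$ and $\xi>0$. For all $p\le\frac14$ and $t\ge\Delta_p$,
\[
\mu(Z_t)\le Cp^{-\xi}\big(t^\beta+p^{1/d}\big).
\]
\end{theorem}

The proof uses one result from real algebraic geometry.

\begin{lemma}[\citealp{W93}]\label{lem:wongkew}
Let $\Pi$ be a nonzero real polynomial of degree at most $N$ on $\R^d$, and let $B$ be a ball of radius $R$. The set of points within distance $\delta$ of $\{\Pi=0\}\cap B$ has volume at most $C_d\sum_{i=1}^d(N\delta)^iR^{d-i}$, where $C_d$ depends only on $d$.
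\end{lemma}

It suffices to prove Theorem~\ref{thm:geom} for $\xi<1/(d+\alpha)$ and small $p$, with $p^{-\xi}$ replaced by $p^{-(5+\alpha/d)\xi}$. Put
\[
H=p^{-\xi},\qquad K=\lceil p^{-\xi^2}\rceil,\qquad N=\lceil\log^2(1/p)\rceil,\qquad D=\sqrt d+6 .
\]
For small $p$ we have $K\ge2D$ and $K^{d+\alpha}\le H$. Let $p_j=K^{jd}p$, and abbreviate $\Delta_{p_j}$ to $\Delta_j$.

\paragraph{Cells.}
Consider a cube $S$ from \eqref{H1} with $\mu(S)>0$. When working with $S$, choose the unit of length so that the volume of $S$ is $\mu(S)$. This does not affect $G_q$, $E_q$ or $Z_t$, and it makes the density lie in $[1/\kappa,\kappa]$ on $3S$. Fix $c_1\ge1$, depending only on $d$ and $\kappa$, such that with $\ell_j=c_1p_j^{1/d}$,
\begin{equation}\label{eq:ballmass}
\text{every ball of radius $\ell_j$ contained in $3S$ has mass greater than $2p_j$.}
\end{equation}
Let $J=J(S)$ be the largest $j\ge1$ with $(\sqrt d+3)\ell_j\le\mu(S)^{1/d}$. If there is no such $j$, call $S$ \emph{small} and put $J(S)=0$. In all cases $p_J\le1$, so $J\le J_0:=1/(d\xi^2)$. Also
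\[
K^{-J}\le\min\big(1,\ CK(p/\mu(S))^{1/d}\big)\le CK(p/\mu(S))^{1/d-\xi}.
\]
Therefore, by \eqref{H1},
\begin{equation}\label{eq:top}
\sum_SK^{-J(S)}\mu(S)\le CKp^{1/d-\xi}.
\end{equation}

For $S$ not small, take nested grids of sides $\ell_0,\dots,\ell_J$. A \emph{cell of level $j$} is a cube of the $j$-th grid that meets $S$. For such a cell $Q$, let $Q^*$ be its closed $3\ell_j$-neighborhood. The set $Q^*$ is convex, lies in $3S$, and has diameter at most $D\ell_j$. Moreover $\mu(Q)\le Cp_j$. At a given level, each point belongs to at most $C$ of the sets $Q^*$, even when all the cubes $S$ are counted.

Define the \emph{minority weight} of a cell by
\[
W(Q)=\min(\nu^+(Q^*),\nu^-(Q^*)).
\]
A cell of level $j$ is \emph{mixed} if $W(Q)\ge p_j\Delta_j$. If $Q'$ is a child of $Q$, then $Q'^*\subset Q^*$, so $W(Q')\le W(Q)$.

\paragraph{Bad radii.}
Let $x$ be within distance $\ell_j$ of a cell $Q$ of level $j$, so that $B(x,2\ell_j)\subset Q^*$. A radius $R\in[\ell_j/4,2\ell_j]$ is \emph{bad} for $x$ if $x\in E_{\mu(B(x,R))}$, and \emph{good} otherwise. For a good radius,
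\begin{equation}\label{eq:good}
s(x)\,\nu(B(x,R))>\mu(B(x,R))^{1+\alpha/d}\ge c\,p_j\Delta_j .
\end{equation}
On this range of radii, the function $R\mapsto\mu(B(x,R))$ is absolutely continuous, is at most $Cp_j$, and has derivative at least $cp_j/\ell_j$. By a change of variables, the bad radii have Lebesgue measure at most $\ell_je_j(x)$, where
\[
e_j(x)=\frac C{p_j}\int_0^{\min(1,Cp_j)}\one_{E_q}(x)\,dq .
\]
The function $e_j$ does not depend on $S$, and Lemma~\ref{lem:E} gives $\int e_j\,d|\nu|\le C\Delta_j^{\beta+1}$.

\paragraph{Exceptional cells.}
A cell $Q$ of level $j\ge1$ is \emph{exceptional} if
\[
\mu(Q^*\cap\{|g|\le2\Delta_j\})\ge p_j\qquad\text{or}\qquad\int_{Q^*}e_j\,d|\nu|\ge\frac{p_j\Delta_j}{H^2}.
\]
By \eqref{H2}, the bound on $\int e_j\,d|\nu|$ and bounded overlap, counting over all $S$,
\begin{equation}\label{eq:exc}
\#\{\text{exceptional cells of level }j\}\le CH^2\Delta_j^\beta/p_j .
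\end{equation}

\begin{lemma}\label{lem:step}
Let $Q$ be a cell of level $j\ge1$ that is not exceptional.
\begin{enumerate}
\item[(a)] If $Q$ has a mixed child, then $Q$ is mixed.
\item[(b)] At most $\Lambda K^{d-1}$ mixed children $Q'$ satisfy $W(Q)\le H\,W(Q')$, where $\Lambda=CN^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\ell=\ell_j$, and let $Q'$ be a mixed child. Each of $\nu^+$ and $\nu^-$ gives $Q'^*$ mass at least $W(Q')\ge K^{-d-\alpha}p_j\Delta_j$. Since $Q$ is not exceptional, averaging yields points $x^+,x^-\in Q'^*$ with $g(x^+)>0>g(x^-)$ and
\begin{equation}\label{eq:xpm}
e_j(x^\pm)\le\frac{p_j\Delta_j}{H^2\,W(Q')}\le\frac1H .
\end{equation}
In particular, $x^\pm$ has a good radius $R^\pm\in[3\ell/2,2\ell]$. The balls $B^\pm=B(x^\pm,R^\pm)$ lie in $Q^*$, and $\nu(B^+)>0>\nu(B^-)$. So $\nu^-(B^+)$ is at most $\nu^+(B^+)\le\nu^+(Q^*)$, and it is also at most $\nu^-(Q^*)$. Thus $\nu^-(B^+)\le W(Q)$, and in the same way $\nu^+(B^-)\le W(Q)$.

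The diameter of $Q'^*$ is at most $\ell/2$. Hence $B(x,\ell)\subset B^+\cap B^-$ for $x\in\{x^+,x^-\}$, and
\begin{equation}\label{eq:amp}
\nu^+(B(x,\ell))\le W(Q),\qquad\nu^-(B(x,\ell))\le W(Q).
\end{equation}

(a) By \eqref{eq:ballmass}, and because $Q$ is not exceptional, $|g|>2\Delta_j$ on a subset of $B(x^+,\ell)$ of mass at least $p_j$. With \eqref{eq:amp}, this gives $2W(Q)\ge|\nu|(B(x^+,\ell))\ge2p_j\Delta_j$.

(b) We average over radii with a kernel of Landau type. Let
\[
\omega(u)=2u\Big(1-\frac{(u^2-1/4)^2}{D^4}\Big)^N,\qquad
\psi(u)=\int_u^D\omega(v)\,dv,\qquad
\Pi(x)=\int_{Q^*}\psi\Big(\frac{|x-y|}\ell\Big)\,d\nu(y).
\]
The function $\psi$ is a polynomial in $u^2$ of degree $2N+1$. So $\Pi$ is a polynomial on $\R^d$ of degree at most $4N+2$, and it does not depend on $Q'$. For $x\in Q^*$, Fubini's theorem gives
\[
\Pi(x)=\int_0^D\omega(u)\,\nu\big(B(x,u\ell)\cap Q^*\big)\,du .
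\]
On $[0,D]$ we have $0\le\omega\le2D$. Moreover $\omega(u)\le2De^{-cN}$ for $u\notin[\frac14,1]$, and $\omega(u)\ge\frac14$ for $|u-\frac12|\le1/N$.

Suppose that $W(Q)\le H\,W(Q')$, and let $x\in\{x^+,x^-\}$. We split the integral for $s(x)\Pi(x)$ into three parts.
\begin{itemize}
\item The values $u\notin[\frac14,1]$ contribute at least $-Ce^{-cN}$.
\item The values $u\in[\frac14,1]$ for which $u\ell$ is bad contribute at least $-2De_j(x)W(Q)$, by \eqref{eq:amp}. By \eqref{eq:xpm}, this is at least $-2Dp_j\Delta_j/H$.
\item For the remaining values the integrand is nonnegative. Those with $|u-\frac12|\le1/N$ have measure at least $2/N-1/H\ge1/N$. By \eqref{eq:good}, they contribute at least $cp_j\Delta_j/N$.
\end{itemize}
Now $p_j\Delta_j\ge p^{1+\alpha/d}$, the ratio $N/H$ tends to zero, and $e^{-cN}$ is smaller than any power of $p$. So the sum is positive for small $p$, that is, $\Pi(x^+)>0>\Pi(x^-)$.

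Consequently $\Pi$ is nonzero and vanishes somewhere in the convex set $Q'^*$. Every child considered in (b) thus lies within distance $D\ell/K$ of $\{\Pi=0\}\cap Q^*$. By Lemma~\ref{lem:wongkew} these children have total volume at most $CN^d\ell^d/K$, and each has volume $(\ell/K)^d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:geom}]
The small cubes have total mass at most $CKp^{1/d-\xi}$ by \eqref{eq:top}. Let $S$ be any other cube. Let $y\in Z_t\cap S$, and let $Q$ be a cell of level $0$ containing $y$. Then $y$ lies in a ball $\bar B(x,r_{2p}(x))$ with $|G_p(x)|\le t$, and this ball has mass exactly $2p$ because $\mu$ has a density.

Its radius is less than $\ell_0$. Otherwise it would contain a closed ball of radius $\ell_0$ that contains $y$, and hence lies in $3S$, contradicting \eqref{eq:ballmass}. So it is contained in $Q^*$. By Lemma~\ref{lem:dich} and $t\ge\Delta_p$, either $\mu(Q^*\cap\{|g|\le6t\})\ge p/2$ or $Q$ is mixed. By \eqref{H2} and bounded overlap, the cells of the first kind number at most $Ct^\beta/p$, so their total mass is at most $Ct^\beta$.

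It remains to bound the mass of the mixed cells of level $0$. We sort them by their sets of bad scales, as in the quantitative stratification of \citet{ChN13}. Let $Q_0$ be such a cell, with ancestors $Q_1,\dots,Q_J$. Its \emph{root} is the first ancestor $Q_j$ that is exceptional, or $Q_J$ if there is none. By Lemma~\ref{lem:step}(a), the cells $Q_0,\dots,Q_{j-1}$ are all mixed.

Call $i\in\{1,\dots,j-1\}$ a \emph{jump} if $W(Q_i)>H\,W(Q_{i-1})$. The sequence $W(Q_i)$ is nondecreasing and lies in $[p^{1+\alpha/d},1]$. So there are at most $I=(1+\alpha/d)/\xi$ jumps.

Fix a root $Q_j$ and one of the at most $2^{J_0}$ possible sets of jumps. There are at most $K^d$ choices for $Q_{j-1}$. For $i=j-1,\dots,1$, given $Q_i$, there are at most $K^d$ choices for $Q_{i-1}$ if $i$ is a jump. If it is not, there are at most $\Lambda K^{d-1}$ choices, by Lemma~\ref{lem:step}(b). The number of mixed cells of level $0$ with root $Q_j$ is therefore at most
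\[
\Theta K^{j(d-1)},\qquad\text{where }\ \Theta=(2\Lambda)^{J_0}K^{I+1}\le Cp^{-(3+\alpha/d)\xi}.
\]
Their total mass is at most $C\Theta K^{j(d-1)}p=C\Theta K^{-j}p_j$.

We now sum over the roots. The exceptional ones are counted by \eqref{eq:exc}, and each $S$ has at most $C\mu(S)/p_J$ cells of level $J$. So the mixed cells of level $0$ have total mass at most
\[
C\Theta\Big(H^2\sum_{j\ge1:\ p_j\le1}K^{-j}\Delta_j^\beta+\sum_SK^{-J(S)}\mu(S)\Big).
\]
The first sum has at most $J_0$ terms. Since $p\le p_j\le1$, each term satisfies
\[
K^{-j}\Delta_j^\beta=p^{1/d}p_j^{(\alpha\beta-1)/d}\le\max(\Delta_p^\beta,\ p^{1/d}).
\]
The second sum is bounded by \eqref{eq:top}. Altogether, $\mu(Z_t)\le Cp^{-(5+\alpha/d)\xi}(t^\beta+p^{1/d})$.
\end{proof}

\subsection{Label complexity}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
Consider any $k$ as in Lemma~\ref{lem:algo} with $k\ge\Delta_p^{-2}$. We apply Theorem~\ref{thm:geom} in two ranges. For $k^{-1/2}\le t\le\Delta_p$, we use $Z_t\subset Z_{\Delta_p}$ and $kt^2\ge1$. For $\Delta_p\le t\le1$, we use $t^\beta/(kt^2)\le\Delta_p^2t^{\beta-2}\le\Delta_p^{\min(\beta,2)}$. In both cases,
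\[
\frac{\mu(Z_t)}{kt^2}\le Cp^{-\xi}\big(\Delta_p^{\min(\beta,2)}+p^{1/d}\big)\le Cp^{\gamma/d-\xi}.
\]
By Lemma~\ref{lem:algo}, with overwhelming probability \texttt{KALV} outputs $\widehat f_{w,k}$ and requests at most
\begin{equation}\label{eq:count}
C\lambda^2\,w\,p^{\gamma/d-\xi}
\end{equation}
labels. For $k=k_w$ we have $w^{-d/(2\alpha+d)}\le p\le2w^{-d/(2\alpha+d)}$, and hence $k\ge\Delta_p^{-2}$. As $\xi$ is arbitrary, the theorem follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:risk} and~\ref{thm:doubling}}

\subsection{Adaptation to the parameters}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
Let $\xi\in(0,1)$. We first exhibit a good candidate. Choose powers of two $p$ and $k$ with
\[
p\asymp n^{-\frac{(1-\xi)d}{2\alpha+d-\gamma}},\qquad k\asymp\Delta_p^{-2}\log^3n,
\]
and let $w=k/p$. Since $\gamma\le\min(2\alpha,d)$, we have $2\alpha+d-\gamma\ge(2\alpha+d)/2$, and so $w\le n^2$. Also $wp^{\gamma/d}\asymp n^{1-\xi}\log^3n$. By \eqref{eq:count}, applied with a sufficiently small exponent in place of $\xi$, this run is completed with overwhelming probability.

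We have $C_1\sqrt{\lambda/k}<\Delta_p$, so by Lemma~\ref{lem:algo} its output agrees with $f^*$ outside $E_p$. By Lemma~\ref{lem:E}, the candidate $f_0$ of smallest risk satisfies $\Ex(f_0)\le C\Delta_p^{\beta+1}$.

Now condition on the candidates. For two of them, let $\mathcal D$ be the region where they disagree, and let $j$ be the number of points used to compare them. By the inequalities of Hoeffding and Chernoff, the following hold for all pairs with overwhelming probability.
\begin{itemize}
\item The observed fraction of correct answers is within $(\log n)/\sqrt j$ of its probability given $X\in\mathcal D$.
\item If $\mu(\mathcal D)\ge(\log n/n)^2$, then $j\ge\min(n',\,n^2\mu(\mathcal D)/2)$.
\end{itemize}
Then $f_0$ is unbeaten, so the output $f$ is unbeaten too. Its comparison with $f_0$ gives $\Ex(f)-\Ex(f_0)\le4\mu(\mathcal D)(\log n)/\sqrt j$ when $j\ge1$, and this difference is always at most $\mu(\mathcal D)$. Hence
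\[
\Ex(f)\le\Ex(f_0)+C\Big(\frac{\mu(\mathcal D)\log n}{\sqrt{n'}}+\frac{\sqrt{\mu(\mathcal D)}\,\log n}n+\frac{\log^2n}{n^2}\Big).
\]
By \eqref{H2}, every classifier $h$ satisfies $\mu(h\ne f^*)\le C_\beta t^\beta+\Ex(h)/(2t)$ for all $t>0$. Optimizing in $t$ gives $\mu(\mathcal D)\le C\Ex(f)^{\beta/(\beta+1)}$. Solving for $\Ex(f)$, we obtain
\[
\Ex(f)\le C\Big(\Delta_p^{\beta+1}+\Big(\frac{\log^2n}{n'}\Big)^{\frac{\beta+1}2}+\Big(\frac{\log^2n}{n^2}\Big)^{\frac{\beta+1}{\beta+2}}\Big).
\]
The first term dominates. Indeed, $\alpha/(2\alpha+d-\gamma)$ is at most $\frac12$, and it is at most $2\alpha/(2\alpha+d)\le2/(\beta+2)$ because $\alpha\beta\le d$. The failure probabilities are smaller than any power of $n$, and $\xi$ is arbitrary.
\end{proof}

\subsection{Doubling marginals}

\begin{proof}[Proof of Theorem~\ref{thm:doubling}]
Let $k=k_w$, $p=k/w$ and $d_0=\max(1,\log_2C_{db})$. Iterating \eqref{H4} gives $\mu(\bar B(x,R))\le C(R/r)^{d_0}\mu(B(x,r))$ for $R\ge r>0$.

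Consider the balls that make up $Z_t$. Those of radius zero are atoms at which $|g|\le t$, and their total mass is at most $C_\beta t^\beta$. The others have bounded radii, since $\X$ is bounded. By the covering theorem \citep[Theorem 1.2]{He01}, they have a disjoint subfamily whose fivefold enlargements cover their union. Each enlargement has mass at most $Cp$. By Lemma~\ref{lem:dich} and \eqref{H2}, all but $Ct^\beta/p$ of the balls of this subfamily satisfy
\begin{equation}\label{eq:mixedball}
\min(\nu^+(B),\nu^-(B))\ge tp .
\end{equation}

Let $B=\bar B(x,r)$ satisfy \eqref{eq:mixedball}, where $r=r_{2p}(x)$. Let $q=p^\zeta$, with $\zeta>0$ a small constant. By doubling, $r/r_u(x)\le h:=C(p/q)^{1/d_0}$ for $u\in[q/2,q]$. Also $\mu(B(x,r_q(x)/2))\ge c_0q$ for some constant $c_0\le\frac12$. Put $\tau=\frac12\Delta_{c_0q/2}$. Call a radius $R\ge r$ \emph{thin} if
\[
u_0:=\mu(B(x,R))\in[c_0q,q]\qquad\text{and}\qquad\mu\big(B(x,R+r)\setminus B(x,R-r)\big)\le\tau u_0 .
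\]

Suppose that $R$ is thin and $y\in B$. The balls $B(x,R)$ and $B(y,R)$ differ only within this annulus. By \eqref{eq:lip}, $|G_{u_0}(y)-G_{u_0}(x)|\le\tau$, and so
\[
|G_u(y)-G_{u_0}(x)|\le2\tau\le\Delta_u\qquad\text{for }u\in[(1-\tau)u_0,\,u_0].
\]
For these $u$, the set $E_u$ contains every $y\in B$ with $s(y)G_{u_0}(x)\le0$. By \eqref{eq:mixedball},
\begin{equation}\label{eq:charge}
|\nu|(B\cap E_u)\ge tp .
\end{equation}

We claim that \eqref{eq:charge} holds for a set of $u\in(0,q]$ of measure at least $c\chi q$, where $\chi=\Delta_q$ in general and $\chi=1$ if $\X$ is convex.

In general, there are at least $c/h$ disjoint annuli of width $2r$ between the radii $r_q(x)/2$ and $r_q(x)$. One of them has mass at most $Chq$. Its middle radius is thin when $\zeta$ is small enough, which proves the claim.

If $\X$ is convex, it is a length space. A doubling measure on a length space satisfies
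\[
\mu\big(B(x,R)\setminus B(x,(1-v)R)\big)\le Cv^\delta\mu(B(x,R))\qquad(0<v<1)
\]
for some $\delta>0$ depending only on $C_{db}$ \citep{B99}. Spheres are then null, and for small enough $\zeta$ the radius $r_{u_0}(x)$ is thin for every $u_0\in[q/2,q]$. This proves the claim in this case too.

By Lemma~\ref{lem:E}, $\int_0^q|\nu|(E_u)\,du\le Cq\varepsilon_q$. So at most $C\varepsilon_q/(\chi tp)$ disjoint balls satisfy \eqref{eq:mixedball}. Under either hypothesis of the theorem, $\varepsilon_q/\chi=p^{2a}$ for some $a>0$. Therefore
\[
\mu(Z_t)\le C\big(t^\beta+p^{2a}/t\big).
\]
Let $t_1=\max(p^a,k^{-1/4})$. The ratio $\mu(Z_t)/(kt^2)$ is at most $\mu(Z_{t_1})\le C(t_1^\beta+p^a)$ for $k^{-1/2}\le t\le t_1$. It is at most $k^{-1/2}$ for $t\ge t_1$. Both bounds are $O(w^{-c})$, and Lemma~\ref{lem:algo} concludes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{Two lemmas}

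\begin{lemma}\label{lem:curve}
Assume \eqref{H2}. Suppose that for every $q\le\frac14$ there is a set $F_q$ with $|\nu|(F_q)\le C\Delta_q^{\beta+1}$ such that
\[
s(x)G_u(x)\ge c|g(x)|\qquad\text{for $\mu$-almost all }x\notin F_q\text{ and all }u\le q .
\]
Then \eqref{H5} holds with $\theta=\theta^*$.
\end{lemma}

\begin{proof}
Let $m$ be large, $k=k_m$ and $q=4k/m$. By Chernoff's bound, $\Pr(U>q)\le e^{-k}$. By \eqref{eq:bin} and Hoeffding's inequality, the rule errs at $x\notin F_q$ with probability at most $e^{-k}+e^{-2c^2kg(x)^2}$. Splitting $|g|$ into dyadic ranges and using \eqref{H2} gives $\int|g|e^{-2c^2kg^2}d\mu\le Ck^{-(\beta+1)/2}$. This term, $e^{-k}$ and $|\nu|(F_q)$ are all $O(m^{-\theta^*})$.
\end{proof}

Under \eqref{H2} and \eqref{H3}, the lemma applies with $F_q=\{|g|\le2L\Delta_q\}$. The same sets work after $g$ is multiplied by a measurable function with values in $[\frac12,1]$, as claimed in Section~\ref{sec:prelim}.

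The next lemma is Assouad's method for adaptive sampling. Similar arguments appear in \citet{CN08} and \citet{M12}.

\begin{lemma}\label{lem:assouad}
Fix $\mu$, disjoint sets $A_1,\dots,A_M$, and subsets $V_i\subset A_i$ of mass at least $v$. For $\sigma\in\{\pm1\}^M$, let $g_\sigma$ satisfy $|g_\sigma|\le\frac38$, and $\sigma_ig_\sigma\ge c\Delta$ on $V_i$. Suppose that flipping $\sigma_i$ changes $g_\sigma$ only on $A_i$, and by at most $2\Delta$. There is an absolute constant $c'>0$ such that, if $n\le c'M/\Delta^2$, every learner has expected excess risk at least $cMv\Delta/2$ for some $\sigma$.
\end{lemma}

\begin{proof}
Let $P_\sigma$ be the law of everything the learner observes, and let $n_i$ be its number of requests in $A_i$. Let $\sigma^i$ be $\sigma$ with the $i$-th sign flipped. By the chain rule, $\mathrm{KL}(P_\sigma,P_{\sigma^i})\le40\Delta^2\E_\sigma n_i$. By the inequalities of Pinsker and Jensen, the total variation distance between $P_\sigma$ and $P_{\sigma^i}$, averaged over $\sigma$ and $i$, is at most $\sqrt{20\Delta^2n/M}\le\frac12$ if $c'=1/80$.

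At a point of $V_i$, the error probabilities under $\sigma$ and $\sigma^i$ sum to at least one minus this distance. Integrating over $V_i$, summing over $i$ and averaging over $\sigma$ gives the result.
\end{proof}

\subsection{Three constructions}

Write $\bar\alpha=\alpha(\beta+1)$. In the first two constructions, $\mu$ is uniform on $[0,1]^d$, so \eqref{H1} holds. There $r_q(x)\le R_q:=Cq^{1/d}$ for all $x$ in the cube.

\paragraph{1. A region of low margin ($\alpha\beta\le1$).}
Let $1/r$ be a large integer and $h=r\lceil r^{\alpha\beta-1}\rceil\asymp r^{\alpha\beta}$. Tile the slab $\{x_1\le h\}$ of the unit cube by $M=hr^{-d}$ cubes $A_i$ of side $r$, and let $\Gamma$ be the union of their boundaries. Put $g_\sigma=\frac14\sigma_i\dist(\cdot,\Gamma)^\alpha$ on $A_i$, and $g_\sigma=\frac14\dist(\cdot,\Gamma)^\alpha$ outside the slab.

For $y\le1$ we have
\[
\mu(\dist(\cdot,\Gamma)\le y)\le Ch\min(1,y/r)+y\le Cy^{\alpha\beta}.
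\]
This gives \eqref{H2}. It also shows that $F_q=\{\dist(\cdot,\Gamma)\le2R_q\}$ has $|\nu|(F_q)\le CR_q^{\bar\alpha}$. For $x\notin F_q$, the function $g_\sigma$ has constant sign on $\bar B(x,R_q)$, and its absolute value there is at least $2^{-\alpha}|g_\sigma(x)|$. So Lemma~\ref{lem:curve} gives \eqref{H5}.

Apply Lemma~\ref{lem:assouad} with $\Delta=r^\alpha$, and with $V_i$ the cube of side $r/2$ concentric with $A_i$. The excess risk is at least $cr^{\bar\alpha}$ when $n\le cr^{-(2\alpha+d-\alpha\beta)}$. This proves (a) when $\gamma=\alpha\beta$.

\paragraph{2. Islands ($\alpha\beta\le1$ and $\alpha<\frac12$).}
Here $\bar\alpha<\frac32<d$. Choose large integers $a,b$ such that $r=1/(ab)$ satisfies $r^{-d}\asymp n$, $r^{-d}\ge8n$ and $a^{-d}\asymp r^{\bar\alpha}$. Split the unit cube into $b^d$ blocks, and each block into $a^d$ tiles of side $r$. Choose one tile in each block. Its \emph{island} is the concentric cube of side $r/2$. Let $\Gamma$ be the union of the boundaries of the islands, and put
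\[
g=\pm\tfrac14\min\big(1,\ 4\dist(\cdot,\Gamma)/r\big)^{1/\beta},
\]
with the minus sign on the islands. Outside the chosen tiles, $g=\frac14$. For $t<\frac14$ we have $\mu(|g|\le t)\le Ca^{-d}t^\beta$, so \eqref{H2} holds.

We check the condition of Lemma~\ref{lem:curve}. Let $C_2$ be a large constant.
\begin{itemize}
\item If $R_q\le C_2r$, take $F_q=\{\dist(\cdot,\Gamma)\le2R_q\}$. Then $|\nu|(F_q)\le Cr^{\bar\alpha}(R_q/r)^{1+1/\beta}\le CR_q^{\bar\alpha}$, because $\bar\alpha\le1+1/\beta$. For $x\notin F_q$, the function $g$ has constant sign on $\bar B(x,R_q)$, with absolute value at least $2^{-1/\beta}|g(x)|$.
\item If $R_q>C_2r$, let $F_q$ be the $C_2r$-neighborhood of the chosen tiles. Then $|\nu|(F_q)\le Cr^{\bar\alpha}\le CR_q^{\bar\alpha}$. A ball centered at $x\notin F_q$ with radius $R\le C_2r$ meets no chosen tile. If $C_2r<R\le\sqrt d$, the ball meets $O((1+bR)^d)$ blocks, so the chosen tiles occupy a fraction $O(C_2^{-d}+a^{-d})$ of its mass, with implied constants depending only on $d$. This fraction is at most $\frac14$ for large $C_2$. In all cases the average of $g$ is at least $\frac18$.
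\end{itemize}

Now choose the tiles uniformly and independently. With each label, tell the learner whether the requested point lies in a chosen tile. A block is \emph{open} as long as its chosen tile has not been found and fewer than half of its tiles have been tried. A request in an open block finds the tile with probability at most $2a^{-d}$. At most $2na^{-d}$ blocks can have half of their tiles tried. So the expected number of blocks still open at the end is at least $b^d-4na^{-d}\ge b^d/2$.

In an open block, the chosen tile is conditionally uniform among more than $a^d/2$ tiles. The conditional mean of $g(x)$ is therefore positive at every point of the block, and the best prediction is $1$. This prediction loses the whole island, at a cost of at least $cr^d$. The expected excess risk is at least $cb^dr^d\asymp r^{\bar\alpha}\asymp n^{-\bar\alpha/d}$. This proves (a) when $\gamma=2\alpha<1$, since the hypothesis of (a) then forces $\alpha\beta\le1$.

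\paragraph{3. Points caught between the two classes.}
Let $p$ be small, with $\Delta:=\Delta_p\le\frac1{16}$. Let $M$ be an integer such that $3Mp\le\frac12$ and $v:=\Delta^\beta/M\le p$. In a plane of $\R^d$, place the sites
\[
h^\pm=(0,\pm1),\qquad y_i^\pm=10^i(3,\pm4),\qquad z_i=10^i(5,0),\qquad i=1,\dots,M .
\]
The configuration is symmetric under reflection of the second coordinate, and it has two properties.
\begin{itemize}
\item The sites nearest to $z_i$ are $y_i^\pm$, at distance $\sqrt{20}\cdot10^i$. All the others are at distance at least $4.5\cdot10^i$.
\item Seen from $y_i^+$, the site $h^+$ is strictly closer than the origin. Every site with a minus sign is strictly farther than the origin, since its inner product with $y_i^+$ is negative. Also $y_j^+$ is strictly closer than $z_j$ for every $j$, since they have the same norm and $y_j^+$ is a positive multiple of $y_i^+$.
\end{itemize}
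Replace $h^\pm$ and $y_i^\pm$ by balls of radius $\delta$, and $z_i$ by a ball of radius $\delta'\le\delta$. Take $\delta$ so small that the balls are far apart compared with their diameters, and that these strict comparisons hold for all their points. Let $\mu$ be uniform on each ball. It gives mass $p$ to each $y_i^\pm$ and mass $v$ to each $z_i$. The rest is shared equally by $h^\pm$, which each receive at least $\frac14$. Put
\[
g_\sigma=\pm\tfrac14\ \text{ on }h^\pm,\qquad g_\sigma=\pm\tfrac14+\sigma_i\Delta\ \text{ on }y_i^\pm,\qquad g_\sigma=\sigma_i\Delta\ \text{ on }z_i .
\]
The balls $z_i$ have total mass $\Delta^\beta$, and $|g_\sigma|\ge\frac3{16}$ on the others, so \eqref{H2} holds.

Let $x$ lie in a ball with a plus sign, and let $u\le\frac14$. Then $B_u(x)$ has no mass in the balls with a minus sign, and at least half of its mass is in the balls with a plus sign. So $G_u(x)\ge\frac18-\Delta\ge\frac1{16}$. The case of a minus sign is symmetric.

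Let $x$ lie in the ball $z_i$, and let $u\le2p$. Then $B_u(x)$ has mass only in $z_i$ and $y_i^\pm$, and it contains all of $z_i$ as soon as it reaches $y_i^\pm$. The point $x$ is within $2\delta'$ of its mirror image, so the masses of $B_u(x)$ in $y_i^+$ and in $y_i^-$ differ by at most $Cp\delta'/\delta$. Hence
\[
|G_u(x)-\sigma_i\Delta|\le\frac{Cp\,\delta'}{v\,\delta}\le\frac\Delta2
\]
once $\delta'$ is small enough.

Lemma~\ref{lem:curve} now gives \eqref{H5}. We take $F_q$ empty for $q\le2p$. For $q>2p$ we take the union of the balls $z_i$, which has $|\nu|(F_q)=\Delta^{\beta+1}\le\Delta_q^{\beta+1}$.

Apply Lemma~\ref{lem:assouad}, with $V_i$ the ball $z_i$ and $A_i$ the union of the three balls of index $i$. The excess risk is at least $cp^{\bar\alpha/d}$ when $n\le c'Mp^{-2\alpha/d}$. We use two values of $M$.
\begin{itemize}
\item The value $M=\lceil1/(8p)\rceil$ is admissible for small $p$. It allows $n\asymp p^{-(2\alpha+d)/d}$, which proves (b).
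\item If $\alpha\beta\ge1$, the value $M=\lceil p^{1/d-1}\rceil$ is admissible for small $p$. Taking a Whitney decomposition of each ball gives, for every $a>1-1/d$, a sum $\sum_S\mu(S)^a$ of order at most $2+3Mp^a$. This is bounded uniformly in $p$, so \eqref{H1} holds. We may take $n\asymp p^{-(2\alpha+d-1)/d}$, which proves (a) when $\gamma=1$.
\end{itemize}
This covers all the cases of Theorem~\ref{thm:lower}. \qed

\end{document}
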